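\documentclass[11pt]{amsart}
\usepackage{amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{tm}{Theorem}[section]
\newtheorem{lem}[tm]{Lemma}
\newtheorem{assumption}[tm]{Assumption}
\theoremstyle{definition}
\newtheorem{exmp}[tm]{Example}
\newtheorem{rk}[tm]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{A Short Proof of the Time-changed Sufficient Maximum Principle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the sufficient maximum principle of Nane and Ni for systems driven by L\'evy noise time-changed by the inverse of a strictly increasing subordinator. It consists of one pathwise inequality and one stopping rule. We keep their concavity and moment hypotheses, and understand finiteness of the expected reward to mean that the running and terminal rewards have integrable positive parts. The same proof covers systems with a $dt$ drift, provided the Hamiltonian is read as the density of a measure. Two examples explain the restriction on the subordinator and this reading of the Hamiltonian.
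\end{abstract}

\maketitle

\section{Introduction}

In many decision problems under uncertainty, a good strategy is easier to guess than to justify. A sufficient maximum principle supplies the justification. It replaces the comparison with every competing strategy by a pointwise condition on a Hamiltonian.

Necessary conditions of this type for diffusions go back to Kushner \cite{kush}, Bismut \cite{bism} and Peng \cite{peng}. Sufficiency under concavity is due, for deterministic systems, to Mangasarian \cite{mang} and Arrow \cite{arrow}. Framstad, {\O}ksendal and Sulem \cite{fos} carried Arrow's condition over to jump diffusions, and {\O}ksendal and Sulem \cite{os} gave a version of the argument with localization.

Systems that stand still for random periods are modeled by running the noise on the clock $E_t$ of an inverse subordinator, see \cite{koba, meer}. Nane and Ni \cite{nn} considered the controlled equation
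\begin{equation}\label{sde}
\begin{aligned}
dX(t)={}&b(t,E_t,X(t-),u(t))\,dE_t+\sigma(t,E_t,X(t-),u(t))\,dB_{E_t}\\
&+\int_{|z|<c}\gamma(t,E_t,X(t-),u(t),z)\,\tilde N(dE_t,dz),\qquad X(0)=x_0,
\end{aligned}
\end{equation}
with the performance function
\begin{equation}\label{perf}
J(u)=\E\Big[\int_0^T g(t,E_t,X(t),u(t))\,dE_t+h(X(T))\Big].
\end{equation}
Their main result \cite[Theorem 3.1]{nn} says that a control maximizing the Hamiltonian is optimal if $h$ and the maximized Hamiltonian are concave and two moment conditions hold. Their Theorem 4.2 adds $dt$ terms. Later, Chen, Ye and Chen \cite{cyc} treated forward-backward systems with smooth Lipschitz coefficients and square integrable controls. Zhang and Chen \cite{zc1, zc2} obtained maximum principles for sub-diffusions without jumps.

The proof in \cite{nn} applies a time-changed It\^o formula, takes expectations term by term, and reassembles the Hamiltonian. For the decisive inequality it refers to \cite{fos}. There, as in \cite{os}, a supergradient is produced by a separation argument and then identified.

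In this paper we keep the classical starting point, the product of the adjoint process with the difference of two states, and shorten what follows. A one-line comparison of chords replaces the supergradient argument. The ordinary product rule then gives a single pathwise inequality, \eqref{path}, before any expectation is taken. Consequently the individual terms of the Hamiltonian need not have expectations, and we use no Lipschitz condition, no moment estimate for the state, no theory of backward equations and no return to operational time. The chord comparison is borrowed from envelope theory \cite{bs, ms}.

If the jump coefficients of the states and of the adjoint process are square integrable, the proof ends by taking the expectation of \eqref{path}. The moment conditions of \cite{nn} are of a different form, and do not mention the product of these coefficients. That product is compensated under the expectation in \cite{nn} without comment. We handle it with the stopping rule \eqref{tau}, the one ingredient that we have not seen elsewhere.

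Section 2 fixes the setting, in which the subordinator is strictly increasing. Section 3 proves the main theorem, with the finiteness condition of \cite{nn} read as integrability of the positive parts of the rewards. Section 4 treats the $dt$ terms, where the expression $dE_t/dt$ of \cite{nn} has to be interpreted through measures.

\section{Preliminaries}

Let $B$ be a Brownian motion, $N$ a Poisson random measure with L\'evy measure $\nu$, and $D$ a subordinator, all independent. Put $\tilde N(dt,dz)=N(dt,dz)-\nu(dz)dt$ and $E_t=\inf\{s>0:D(s)>t\}$. Fix $T<\infty$.

\begin{assumption}\label{clock}
(Continuous Clock) The subordinator $D$ is strictly increasing, so that $E$ is continuous.
\end{assumption}

This holds when $D$ has infinite L\'evy measure, as in \cite[Lemma 2.1]{nn}, or positive drift. It is implicit in the It\^o formula used in \cite{nn}, and the theorem fails without it (Example \ref{exjump}).

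We use any filtration satisfying the usual conditions in which $E$ is adapted, $B_E$ is a continuous local martingale with quadratic variation $E$, and $N(dE_t,dz)$ has compensator $\nu(dz)dE_t$. By optional stopping, one such filtration reveals all of $D$ at time $0$, and $B,N$ up to $E_t$ at time $t$. The examples use this one.

Write $\|\psi\|^2=\int\psi^2(z)\nu(dz)$. For predictable $\phi(t)$ and $\psi(t,z)$ with
\begin{equation}\label{loc}
\int_0^T\big(\phi^2+\|\psi\|^2\big)\,dE_t<\infty\quad\text{a.s.},
\end{equation}
put
\[
I(\phi,\psi)(t)=\int_0^t\phi(s)\,dB_{E_s}+\int_0^t\!\!\int\psi(s,z)\,\tilde N(dE_s,dz).
\]
As usual, \eqref{loc} for the stochastic integrands is part of what it means to solve an equation. We need three textbook facts, none special to time changes, see \cite[Sections I.4 and II.1]{js}.
\begin{enumerate}
\item[(a)] Semimartingales satisfy $d(pY)=p_-\,dY+Y_-\,dp+d[p,Y]$. Continuous terms of finite variation do not contribute to the bracket, and
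\[
d[I(\phi_1,\psi_1),I(\phi_2,\psi_2)]=\phi_1\phi_2\,dE_t+\int\psi_1\psi_2\,N(dE_t,dz).
\]
\item[(b)] If the integral in \eqref{loc} has finite expectation, then $I(\phi,\psi)$ is a martingale.
\item[(c)] If $\psi$ is predictable, $\tau\le T$ is a stopping time and $\E\int_0^\tau\!\int|\psi|\,\nu(dz)dE_t<\infty$, then $\int_0^\tau\!\int\psi\,\tilde N(dE_t,dz)$, the difference of two pathwise integrals, has mean zero.
\end{enumerate}

The coefficients in \eqref{sde} are measurable, and we set $\gamma=0$ for $|z|\ge c$. A control is an adapted process with values in $U\subset\R$ that is right continuous with left limits (RCLL). In the two stochastic integrals, $u(t)$ stands for its predictable version $u(t-)$. A control is \emph{admissible}, written $u\in\mathcal A$, if the state equation has a unique strong solution $X^{(u)}$. An RCLL path has only countably many jumps, so left limits may be ignored in integrals against $dE_t$ or $dt$.

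The following is a form of the lemma of Benveniste and Scheinkman \cite{bs}. That it needs no separation theorem is known from Milgrom and Segal \cite{ms}, see also \cite{oyama}.

\begin{lem}\label{tangent}
(Tangent Inequality) Let $\varphi\le\Phi$ be real functions on $\R$ with $\varphi(a)=\Phi(a)$. If $\Phi$ is concave and $\varphi$ is differentiable at $a$, then $\Phi(a+y)-\Phi(a)\le\varphi'(a)y$ for all $y\in\R$.
\end{lem}

\begin{proof}
For $\varepsilon>0$, concavity on the segment from $a-\varepsilon y$ to $a+y$ gives
\[
\Phi(a+y)-\Phi(a)\le\frac{\Phi(a)-\Phi(a-\varepsilon y)}{\varepsilon}\le\frac{\varphi(a)-\varphi(a-\varepsilon y)}{\varepsilon}.
\]
Let $\varepsilon\downarrow0$.
\end{proof}

\section{The Time-changed Control Problem}

We maximize \eqref{perf} over $\mathcal A$, where $g$ is continuous and $h$ is $C^1$. In \cite{nn} the expected reward is required to be less than $+\infty$. We take this in the Lebesgue sense:
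\begin{equation}\label{fin}
\E\Big[\int_0^T g^+(t,E_t,X^{(u)}(t),u(t))\,dE_t+h^+(X^{(u)}(T))\Big]<\infty,\qquad u\in\mathcal A.
\end{equation}
The value $J(u)=-\infty$ is allowed. See Remark \ref{short} for a weaker reading.

Fix $\hat u\in\mathcal A$ with state $\hat X$. Given an adapted RCLL process $p(t)$ and predictable $q(t)$, $r(t,z)$, the \emph{Hamiltonian} is
\begin{equation}\label{ham}
\begin{aligned}
H_t(x,v)={}&g(t,E_t,x,v)+p(t)b(t,E_t,x,v)+q(t)\sigma(t,E_t,x,v)\\
&+\int r(t,z)\gamma(t,E_t,x,v,z)\,\nu(dz).
\end{aligned}
\end{equation}
With $H'(t)=\partial_xH_t(\hat X(t),\hat u(t))$, the \emph{adjoint equation} is
\begin{equation}\label{adj}
dp(t)=-H'(t)\,dE_t+q(t)\,dB_{E_t}+\int r(t,z)\,\tilde N(dE_t,dz),\qquad p(T)=h'(\hat X(T)).
\end{equation}
For a solution, the integral in \eqref{ham} and the derivative $H'(t)$ are understood to exist. Integrands of the form $r(E_t,z)$, as written in \cite{nn}, are included.

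\begin{tm}\label{main}
(Time-changed Maximum Principle, \cite[Theorem 3.1]{nn}) Let Assumption \ref{clock} and \eqref{fin} hold, and let $(p,q,r)$ solve \eqref{adj}. Suppose that every $u\in\mathcal A$, with $X=X^{(u)}$, satisfies
\begin{gather}
\E\int_0^T\big(X(t)-\hat X(t)\big)^2\big(q^2(t)+\|r(t,\cdot)\|^2\big)\,dE_t<\infty,\label{m1}\\
\E\int_0^Tp^2(t)\big(\sigma^2(t,E_t,X(t),u(t))+\|\gamma(t,E_t,X(t),u(t),\cdot)\|^2\big)\,dE_t<\infty.\label{m2}
\end{gather}
Suppose also that $h$ is concave and that, almost surely, for $dE_t$-almost every $t$, the function $\hat H_t(x)=\sup_{v\in U}H_t(x,v)$ is finite and concave and
\[
H_t(\hat X(t),\hat u(t))=\hat H_t(\hat X(t)).
\]
Then $J(\hat u)=\sup_{u\in\mathcal A}J(u)$.
\end{tm}

\begin{proof}
Fix $u\in\mathcal A$ with state $X$. We may assume $J(u)>-\infty$. Let $\delta$ denote a value along $(X,u)$ minus the value along $(\hat X,\hat u)$; for instance, $\delta h=h(X(T))-h(\hat X(T))$. Put
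\[
Y=X-\hat X,\qquad Z=pY,\qquad G(t)=\int_0^t\delta g\,dE_s.
\]

\emph{Step 1: a pathwise inequality.} Lemma \ref{tangent}, applied to $H_t(\cdot,\hat u(t))\le\hat H_t$ and to $\varphi=\Phi=h$, gives
\begin{equation}\label{tan}
\delta H\le\hat H_t(X)-\hat H_t(\hat X)\le H'Y,\qquad \delta h\le Z(T).
\end{equation}
By the product rule (a),
\begin{equation}\label{prod}
dZ=\Big(p\,\delta b+q\,\delta\sigma+\int r\,\delta\gamma\,d\nu-H'Y\Big)dE_t+dM+dL,
\end{equation}
where
\[
M=I\big(p_-\delta\sigma+Y_-q,\ p_-\delta\gamma+Y_-r\big),\qquad L(t)=\int_0^t\!\!\int r\,\delta\gamma\,\tilde N(dE_s,dz).
\]
Here $L$ is well defined, because $C(t)=\int_0^t\!\int|r\,\delta\gamma|\,d\nu\,dE_s$ is a.s.\ finite by \eqref{loc} and the Cauchy--Schwarz inequality. The coefficient of $dE_t$ in \eqref{prod} is $\delta H-\delta g-H'Y\le-\delta g$, and $Z(0)=0$. Hence, almost surely,
\begin{equation}\label{path}
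Z(t)+G(t)\le M(t)+L(t),\qquad 0\le t\le T.
\end{equation}

\emph{Step 2: its expectation.} By \eqref{m1}, and \eqref{m2} for both $u$ and $\hat u$, the process
\[
V=Y^2\big(q^2+\|r\|^2\big)+p^2\big((\delta\sigma)^2+\|\delta\gamma\|^2\big)
\]
satisfies $\E\int_0^TV\,dE_t<\infty$. So $M$ is a martingale by (b). The same process controls $L$ wherever $|Z|\ge1$, since
\begin{equation}\label{cross}
|Z|\int|r\,\delta\gamma|\,d\nu=\int|Yr|\,|p\,\delta\gamma|\,d\nu\le V.
\end{equation}
Accordingly, define the stopping times
\begin{equation}\label{tau}
\tau_n=T\wedge\inf\{t\in[0,T]:\ C(t)>n\ \text{ and }\ Z(t)>-1\}.
\end{equation}
At each $t<\tau_n$, either $C(t)\le n$ or $|Z(t)|\ge1$. As $C$ is continuous, \eqref{cross} yields $C(\tau_n)\le n+\int_0^TV\,dE_t$. Thus $\E L(\tau_n)=0$ by (c), and \eqref{path} gives $\E[Z(\tau_n)+G(\tau_n)]\le0$.

By right continuity $Z(\tau_n)\ge-1$ if $\tau_n<T$, and by \eqref{tan} $Z(\tau_n)\ge\delta h$ otherwise. Therefore
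\begin{equation}\label{low}
Z(\tau_n)+G(\tau_n)\ge-1-(\delta h)^--\int_0^T(\delta g)^-\,dE_t.
\end{equation}
This bound is integrable: the rewards of $\hat u$ have integrable positive parts by \eqref{fin}, and those of $u$ have integrable negative parts since $J(u)>-\infty$. Finally, $\tau_n=T$ once $n\ge C(T)$, so Fatou's lemma gives
\[
J(u)-J(\hat u)=\E[\delta h+G(T)]\le\E[Z(T)+G(T)]\le\liminf_{n\to\infty}\E[Z(\tau_n)+G(\tau_n)]\le0.\qedhere
\]
\end{proof}

\begin{rk}\label{short}
Suppose $\E C(T)<\infty$. This is the usual condition for the compensation performed in \cite[(3.12)]{nn}, and it holds if $r$ and $\delta\gamma$ are square integrable for $\nu(dz)\,dE_t\,dP$. Then neither stopping nor Fatou's lemma is needed, because $\delta h+G(T)\le M(T)+L(T)$ and the right side has mean zero. In this case \eqref{fin} may be weakened to the requirement that the total reward in \eqref{perf} have an expectation in $[-\infty,\infty)$. We make no claim under that weaker requirement when $\E C(T)=\infty$.
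\end{rk}

\begin{exmp}\label{exjump}
(A Clock with Jumps) Assumption \ref{clock} cannot be dropped. Let $D$ be a Poisson process and $T=3/2$. On $(0,T]$ the clock $E$ moves only by one jump, of size $\xi>0$, at $t=1$. Take $U=[0,1]$, $b=u$, $g=x$ and $\sigma=\gamma=h=0$. Then $H_t(x,v)=x+p(t)v$, and \eqref{adj} is solved by $p(t)=E_T-E_t$, $q=r=0$. Since $p=0$ on $[1,T]$, the control $\hat u=1_{[0,1)}$ satisfies all the other hypotheses of Theorem \ref{main}. Yet the constant control $1$ gives $J(1)-J(\hat u)=\E\xi^2>0$.
\end{exmp}

\section{A More General Time-changed Control Problem}

We now add a term $\mu(t,E_t,X(t-),u(t))\,dt$ to \eqref{sde}, with $\mu$ measurable, and define $\mathcal A$ and $X^{(u)}$ by the new equation. For a continuous $f$, the performance function becomes
\begin{equation}\label{perf2}
J(u)=\E\Big[\int_0^Tf(t,E_t,X(t),u(t))\,dt+\int_0^Tg(t,E_t,X(t),u(t))\,dE_t+h(X(T))\Big].
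\end{equation}

The Hamiltonian of \cite[Section 4]{nn} is $f+p\mu+H_t\,dE_t/dt$, and it is used there through the rule $(dE_t/dt)\,dt=dE_t$. When $D$ has no drift, $dE_t$ is singular and this rule needs an interpretation. Choose a continuous nondecreasing adapted process $A$ and densities $\alpha,\beta\ge0$ with
\[
dt=\alpha_t\,dA_t,\qquad dE_t=\beta_t\,dA_t.
\]
The choice $A_t=t+E_t$, used by Zhang and Chen \cite{zc2}, is always available. With $H_t$ as in \eqref{ham}, define the Hamiltonian
\begin{equation}\label{ham2}
K_t(x,v)=\alpha_t\big(f(t,E_t,x,v)+p(t)\mu(t,E_t,x,v)\big)+\beta_tH_t(x,v).
\end{equation}
For $\hat u\in\mathcal A$ with state $\hat X$, put $K'(t)=\partial_xK_t(\hat X(t),\hat u(t))$. The adjoint equation is
\begin{equation}\label{adj2}
dp(t)=-K'(t)\,dA_t+q(t)\,dB_{E_t}+\int r(t,z)\,\tilde N(dE_t,dz),\qquad p(T)=h'(\hat X(T)).
\end{equation}

\begin{rk}
The measure $K_t\,dA_t=(f+p\mu)\,dt+H_t\,dE_t$ does not depend on $A$, and it is the object that appears in the computations of \cite{nn}. If $E$ is absolutely continuous, the choice $A_t=t$ gives exactly their Hamiltonian and adjoint equation.
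\end{rk}

\begin{tm}\label{general}
(Maximum Principle with a Time Drift, cf.\ \cite[Theorem 4.2]{nn}) Let Assumption \ref{clock} hold, and let \eqref{fin} hold with $\int_0^Tf^+dt$ added inside the expectation. Let $(p,q,r)$ solve \eqref{adj2} and satisfy \eqref{m1} and \eqref{m2} for every $u\in\mathcal A$. Suppose that $h$ is concave and that, almost surely, for $dA_t$-almost every $t$, the function $\hat K_t(x)=\sup_{v\in U}K_t(x,v)$ is finite and concave and $K_t(\hat X(t),\hat u(t))=\hat K_t(\hat X(t))$. Then $\hat u$ maximizes \eqref{perf2} over $\mathcal A$.
\end{tm}

\begin{proof}
Fix $u$ with $J(u)>-\infty$. Keep the notation of the previous proof, except that now $G(t)=\int_0^t\delta f\,ds+\int_0^t\delta g\,dE_s$. The new terms are continuous and of finite variation, so the product rule gives
\[
d(Z+G)=(\delta K-K'Y)\,dA_t+dM+dL,
\]
with the same expressions for $M$ and $L$. By Lemma \ref{tangent}, $\delta K\le K'Y$ and $\delta h\le Z(T)$. Hence \eqref{path} holds. Step 2 applies word for word, with the integrable variable $\int_0^T(\delta f)^-dt$ also subtracted on the right of \eqref{low}.
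\end{proof}

\begin{exmp}
(A Singular Clock) Theorem \ref{general} becomes false if $dE_t/dt$ is taken to be the pointwise derivative. Let $D$ be a stable subordinator, so that this derivative vanishes for Lebesgue almost every $t$. Take $U=[0,1]$, $\mu=u$, $g=x$ and $b=\sigma=\gamma=f=h=0$. The pointwise Hamiltonian is $p(t)v+x\,dE_t/dt$. Its adjoint equation is solved by $p=q=r=0$, and then every control maximizes it. However, the constant controls $0$ and $1$ satisfy
\[
J(1)-J(0)=\E\int_0^Tt\,dE_t>0.
\]
In contrast, \eqref{ham2} gives $K_t(x,v)=\alpha_tp(t)v+\beta_tx$, and \eqref{adj2} is solved by $p(t)=E_T-E_t\ge0$, $q=r=0$. Theorem \ref{general} then shows that $\hat u\equiv1$ is optimal.
\end{exmp}

\end{document}
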